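# ReCut: Learning Deterministic Regexes of Any Depth in Quasi-Polynomial Time, for Balanced Choices and Low Star Height

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive regex synthesizers split positive examples along unions and concatenations, with no guarantee of finding good splits when the target is deeply nested. We give such a guarantee for examples drawn by executing the target with random choices. Suppose the target is deterministic (LL(1)), has size $s$ and star height $O(\log s)$, uses a fixed alphabet, and has choice probabilities bounded away from 0 and 1. Our algorithm, ReCut, then outputs a deterministic regex of size at most $s$ within total variation distance $\varepsilon$ of the target, in time $(s/\varepsilon)^{O(\log^3(s/\varepsilon))}$. Unions and concatenations may be nested arbitrarily deeply. Without determinism, even one concatenation of weighted unions of literals requires $2^{s^{\Omega(1)}}$ resources to learn. This lower bound is unconditional for statistical query learners. It extends to general learners with efficiently evaluable hypotheses if noisy parity is subexponentially hard.

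## 1 Introduction

A regex is built recursively, so it is natural to infer it recursively. The ReSyn framework of Kim et al. [2026] cuts the positive examples to undo a concatenation, groups them to undo a union, and recurses. Its authors report that accuracy falls as targets get deeper. They also show that optimal decomposition is NP-hard in the worst case, and therefore leave the splits to neural networks.

Their examples, however, are sampled from the target regex, and worst-case hardness says little about such data. This leaves a basic question open: *can deeply nested regexes be learned efficiently from their own random examples?*

We show that the answer depends on determinism (Table 1). Under the conditions in the table, deterministic targets of any depth are learnable in quasi-polynomial time. Nondeterministic targets are hard even when a single segmentation step would solve them.

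| Target | Nesting | Result |
|---|---|---|
| Deterministic | Arbitrary | Time $s^{O(\log^3 s)}$ (Theorem 1) |
| Deterministic | $O(\log s)$ | $s^{\Omega(\log s)}$ for statistical queries (Proposition 2) |
| Nondeterministic | Concatenation of unions of literals | $2^{\Omega(s^{1/5})}$ for statistical queries (Theorem 3) |

*Table 1: Learning to constant accuracy over a fixed alphabet, with star height $O(\log s)$ and probabilities of binary choices bounded away from 0 and 1.*

One might hope to discard deep branches because they are rarely taken. The difficulty is that a discarded branch causes some examples to be cut at the wrong place. These examples hide rare branches of the next factor, which causes more wrong cuts. The error can multiply at each of $\Omega(s)$ factors. Our main technical step stops this growth.

We make three contributions:

- We show that a statistic of the remaining length reveals where a deterministic subexpression can end.
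- We give a filter that estimates expectations with an additive error far below the rate of wrong cuts. It yields a recursive learner with no depth restriction.
- We show that ambiguous boundaries between independent factors can carry a hidden parity, so segmentation alone can be hard on random examples.

## 2 Related Work

**Regex Inference.** Finding a smallest consistent regex is NP-hard [Angluin, 1978]. Attias et al. [2025] prove conditional hardness of learning regexes from labeled examples, including under the uniform distribution. Bex et al. [2010] show that deterministic regexes cannot be identified in the limit from positive data. For expressions with boundedly many occurrences of each letter, they give a limit learner and a heuristic that fits a probabilistic model. Fernau [2009] treats a restricted class of unions of union-free expressions.

**Learning String Distributions.** Probabilistic deterministic automata can encode noisy parity [Kearns et al., 1994]. State merging learns them in time polynomial in an inverse distinguishability parameter [Clark and Thollard, 2004; Palmer and Goldberg, 2007]. That parameter is already exponentially small for `0(0|1)ⁿ0 | 1(0|1)ⁿ1`. Spectral methods need conditioning assumptions instead [Hsu et al., 2012].

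**Positioning of This Work.** Our learner needs no bound on distinguishability, conditioning, letter occurrences or union depth, and it outputs a regex. It borrows three general ideas: balancing formulas [Brent, 1974], selecting hypotheses by pairwise comparison [Devroye and Lugosi, 2001], and filtering corrupted samples [Diakonikolas et al., 2016]. Our lower bound follows Kearns et al. in encoding parity. Their automaton stores the parity in its state, whereas our factors are independent.

## 3 Proposed Method

We first define the problem, then describe the three stages of ReCut. The appendices contain the full algorithm and all proofs.

**Definitions and Notation.** A *probabilistic regex* over $\Sigma$ is a syntax tree. Its leaves are letters or the empty word $\lambda$. Its internal nodes are binary concatenations, binary unions and stars. Each union and star carries a probability $p\in(0,1)$.

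A concatenation executes both children in order. A union executes its left child with probability $p$ and its right child otherwise. A star stops with probability $1-p$, and otherwise executes its body and repeats. All choices are independent. The output $w_e$ of a node $e$ has law $P_e$ and support $L(e)$. We write $\mathrm{Pref}(e)$ for the set of prefixes of words in $L(e)$.

The *size* $|e|$ is the number of nodes. The *star height* is the largest number of stars on a path from the root to a leaf. A regex is *$\rho$-balanced* if all its probabilities lie in $[\rho,1-\rho]$.

We append an end marker $\dashv$ to every example. The *continuation* $y_e$ is the random string output after an execution of $e$ ends, including $\dashv$. It is independent of $w_e$, and its law depends only on the node $e$. Put $z_e=w_ey_e$. Let $\mathrm{First}(e)$ and $\mathrm{Follow}(e)$ be the sets of possible first letters of $z_e$ and $y_e$.

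A regex is *deterministic* if the next letter reveals every choice:

- at each union, $\mathrm{First}(e_1)\cap\mathrm{First}(e_2)=\emptyset$ for its children $e_1,e_2$;
- at each star $e$ with body $e_1$, $\mathrm{First}(e_1)\cap\mathrm{Follow}(e)=\emptyset$.

This is the LL(1) condition, a slightly stricter form of one-unambiguity [Brüggemann-Klein and Wood, 1998].

**Stage 1: Testing Boundaries.** If $e$ cannot end after a prefix $x$, the rest of the example consists of at least one letter followed by a whole continuation. If $e$ can end there, a suitable next letter signals a remainder that is shorter on average. This gives a noisy test for $x\in L(e)$ from positive examples alone (Lemma 1).

**Stage 2: Recognizing Subexpressions Recursively.** The subexpressions larger than half of $e$ form a path. We enumerate all possibilities for a polylogarithmic initial part of this path, since the rest is rarely executed. We learn the side branches recursively and select among the candidates with the boundary test. The recursion has logarithmic depth, whatever the depth of the target.

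To reach a side branch, we must cut examples with recognizers learned earlier. Each recognizer therefore comes with a large list of rare events, called *traps*. A small, unknown sublist covers all its errors. When estimating an expectation, we greedily discard any trap that contributes noticeably to it. Correctly cut examples lose little, because their future is independent of their past. Wrong cuts then cause only a small *relative* error (Lemma 3). A recursive call can thus learn branches much rarer than the wrong cuts in its input (Lemma 5).

**Stage 3: Assembling the Regex.** On a fresh sample, the recursion produces quasi-polynomially many candidate sub-problems. With high probability they include every sub-problem of the target's own decomposition. Dynamic programming combines them into a regex of high likelihood (Lemma 6).

Together, the three stages give our main result.

**Theorem 1.** *Let $R$ be a deterministic, $\rho$-balanced probabilistic regex over $\Sigma$, of size at most $s$ and star height at most $h$. Let $0<\varepsilon<1$, and put*
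$$t=\Big\lceil \log_2(s/\varepsilon)+(h+|\Sigma|+1)\log_2(1/\rho)\Big\rceil .$$
*Given $\Sigma,s,h,\rho,\varepsilon$ and independent samples from $P_R$, ReCut runs in time $2^{O(t^4/\rho)}$. With probability at least $0.9$, it outputs a deterministic probabilistic regex $\hat R$ with $|\hat R|\le s$ and $d_{\mathrm{TV}}(P_{\hat R},P_R)\le\varepsilon$.*

In particular, $\hat R$ accepts a fresh example with probability at least $1-\varepsilon$. A word generated by $\hat R$ also lies in $L(R)$ with probability at least $1-\varepsilon$. The running time is quasi-polynomial whenever $h$, $|\Sigma|$ and $1/\rho$ are polylogarithmic in $s/\varepsilon$.

## 4 Hardness Results

A *statistical query* (SQ) learner sees the target only through $q$ expectations of $[-1,1]$-valued functions, each answered within a tolerance $\tau$ [Kearns, 1998]. In the SQ bounds and in Theorem 3, learning means reaching distance $1/10$ with probability at least $2/3$.

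**Can the Time Be Polynomial?** A standard encoding of decision trees gives evidence that it cannot. A $j$-junta is a Boolean function that depends on only $j$ of its $n$ inputs.

**Proposition 2.** *Consider deterministic regexes over $\{0,1\}$ with no stars and all probabilities equal to $1/2$. Every SQ learner for this class has $q/\tau^2\ge s^{\Omega(\log s)}$. A learner that outputs a regex in time $\mathrm{poly}(s,1/\varepsilon)$ would learn $\lfloor\log_2 n\rfloor$-juntas under the uniform distribution in polynomial time.*

**Can Small Depth Replace Determinism?** Call a regex *flat* if it is a concatenation of factors, each a tree of unions whose alternatives are literal strings. After nested unions are merged, it has three levels. Alternatives may repeat and may have unequal probabilities.

The *noisy parity problem* asks to distinguish uniform samples on $\{0,1\}^{n+1}$ from samples $(b,\langle\sigma,b\rangle+\nu \bmod 2)$. Here $\sigma\in\{0,1\}^n$ is secret, $b$ is uniform, and the independent bit $\nu$ equals 1 with probability $1/4$.

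**Theorem 3.** *Consider flat regexes over $\{0,1\}$, not necessarily deterministic, whose binary unions all have probability $1/2$.*

1. *Every SQ learner has $q/\tau^2\ge 2^{\Omega(s^{1/5})}$.*
2. *Suppose noisy parity requires time $2^{n^{\Omega(1)}}$. Then every learner whose hypothesis has polynomial-time computable probabilities requires time $2^{s^{\Omega(1)}}$.*

If the cut positions were supplied, one could learn each factor by counting its outputs. The hardness therefore comes entirely from segmentation.

**Limitations and Future Work.** Theorem 1 gives no quasi-polynomial bound for large alphabets, very unbalanced choices or very deeply nested stars. We leave these cases open, along with the gap between the exponents $\log s$ and $\log^3 s$. The guarantee is approximate, as it must be when a branch can have probability $2^{-\Omega(s)}$. Our sampling model idealizes the generator used by Kim et al. ReCut needs far more examples than their system and is not meant to be practical.

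## 5 Conclusions

Deterministic regexes over a fixed alphabet, with balanced choices and low star height, can be learned by recursive decomposition in quasi-polynomial time at every nesting depth. Without determinism, one level of segmentation can already encode noisy parity. Benchmarks for regex synthesis may therefore benefit from reporting the ambiguity of boundaries as well as depth.

---

## A Parameters and the Boundary Test

In Appendices A–D, $R$ satisfies the hypotheses of Theorem 1. Put $M=2^t$. For absolute constants $c$ and $c'$, define
$$\gamma=\frac1{16M^3},\qquad D=\Big\lceil\frac{ct^2}{\rho}\Big\rceil,\qquad k=8D+1,\qquad \delta=(1-\rho)^D,$$
$$\delta_\ell=\Big(\frac{17kM}{\gamma}\Big)^{\ell+1}\delta\quad(-1\le\ell\le t),\qquad \xi=\frac{\gamma}{40},\qquad N=kt(2k)^t,$$
$$\alpha=\frac{\delta\rho^{kt}}{16},\qquad J=\Big\lceil\frac N\xi\ln\frac1\alpha\Big\rceil,\qquad m=c'M^3 .$$

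The constant $c'$ is fixed in Appendix D, independently of $c$. Each of $J$, $N$, $1/\xi$, $m$ and $\delta_t/\delta$ is $2^{O(t^2+t\log c)}$, whereas $\delta\le e^{-ct^2}$. We can therefore fix $c$ so that
$$10(J+N)\delta_t\le\xi\qquad\text{and}\qquad 2ms(t+1)M\delta_t\le 0.01. \tag{1}$$

We use four facts.

**(F1)** By determinism, a prefix $x$ of $z_e$ determines all choices made up to the output of its last letter. Hence derivations are unique. Also, a word $x\in\mathrm{Pref}(e)$ is a prefix of $z_e$ exactly when it is a prefix of $w_e$.

**(F2)** The word $w_e$ is the shortest prefix of $z_e$ that lies in $L(e)$ and is followed by a letter of $\mathrm{Follow}(e)$. Indeed, if $x\in L(e)$ and $b\in\mathrm{Follow}(e)$, some run ends $e$ after $x$ and then outputs $b$. By (F1), every run beginning with $xb$ does so.

**(F3)** Each choice strictly shrinks the set of possible next letters. So at most $|\Sigma|$ choices are made at each position of the output, and no node is entered twice at one position. Every possible next letter has conditional probability at least $\rho^{|\Sigma|}\ge1/M$.

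**(F4)** Suppose a node $f$ lies below $j$ unions and stars within $e$. One execution of $e$ executes $f$ at most $(1-\rho)^j\rho^{-h}\le(1-\rho)^jM$ times in expectation. This is because a union contributes a factor at most $1-\rho$, and a star at most $(1-\rho)/\rho$.

Consequently $\mathbb E|w_e|\le s\rho^{-h}$. The string $z_e$ consists of $w_e$, at most one node output for each ancestor of $e$, and $\dashv$. Thus $\mathbb E|z_e|\le M^2$.

Put $\omega=1-1/(2M^2)$. For a letter $a$ and a multiple $\theta\in[0,1]$ of $1/(8M^2)$, define on nonempty strings
$$\varphi_{a,\theta}(u)=\mathbf 1[u_1=a]\,(\omega^{|u|}-\theta)-\gamma .$$
Note that $|\varphi_{a,\theta}|\le2$.

**Lemma 1 (Boundary test).** *Every node $e$ has a pair $(a,\theta)$, with $a\in\mathrm{Follow}(e)$, such that the following holds for all $x\in\mathrm{Pref}(e)$. Condition on $x$ being a prefix of $z_e$, and write $z_e=xu$. Then $\mathbb E\varphi_{a,\theta}(u)\ge\gamma$ if $x\in L(e)$, and $\mathbb E\varphi_{a,\theta}(u)\le-\gamma$ otherwise.*

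*Proof.* Let $g=\mathbb E\,\omega^{|y_e|}$. Bernoulli's inequality and (F4) give $g\ge1/2$. Choose $a$ so that the mean of $\omega^{|y_e|}$, given that $y_e$ starts with $a$, is at least $g$. Since $g-\omega g\ge1/(4M^2)$, there is an allowed $\theta$ in $[\omega g,\;g-1/(8M^2)]$.

Suppose $x\in L(e)$. By (F3), $u$ starts with $a$ with probability at least $1/M$. In that case $e$ has ended, and $u$ has the law of $y_e$ given its first letter $a$. The mean is therefore at least $1/(8M^3)-\gamma=\gamma$.

Suppose $x\notin L(e)$. Then $u=vy_e$, where $v$ is nonempty and independent of $y_e$. Given $v$, the mean of $\omega^{|u|}$ is at most $\omega g\le\theta$. ∎

## B Estimation Despite Wrong Cuts

A *trap* is a subset of $\Sigma^*$ that is closed under appending letters. A *recognizer* $(H,\mathcal F)$ consists of a language $H$ and a finite family $\mathcal F$ of traps, all given by membership algorithms.

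**Definition 1.** A recognizer is *$\ell$-good for $e$* if:

1. every $F\in\mathcal F$ has $P_e(F)\le10\delta_\ell$;
2. there are at most $(2k)^\ell$ traps in $\mathcal F$, called *essential*, whose union has $P_e$-probability at most $\delta_\ell$ and contains $\mathrm{Pref}(e)\cap(H\triangle L(e))$.

The algorithm does not know which traps are essential. No essential trap contains $\lambda$, since such a trap would have probability 1.

Let $\mathrm{Seg}(H,Z,z)$ be the shortest prefix of $z$ that lies in $H$ and is followed by a letter of $Z$, if one exists.

**Lemma 2.** *Assume condition 2, and let $v=\mathrm{Seg}(H,\mathrm{Follow}(e),z_e)$. If $w_e$ avoids the essential traps, or if $v$ exists and avoids them, then $v=w_e$.*

*Proof.* Suppose $v\ne w_e$. Let $x$ be the shorter of the two, or $w_e$ if $v$ does not exist. Then $x\in\mathrm{Pref}(e)$, and (F2) shows that $H$ and $L(e)$ disagree on $x$. So $x$ and all its extensions lie in an essential trap. ∎

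**Definition 2.** A *route* is a sequence of steps applied to an example.

- $\mathrm{Test}(Z)$ fails unless the next letter is in $Z$. It consumes nothing.
- $\mathrm{Skip}(H,\mathcal F,Z)$ consumes $\mathrm{Seg}(H,Z,\cdot)$, and fails if this does not exist.

If no step fails, the output is the unread suffix. A route is *valid for $e$* if it traces a possible execution from the start of $R$ to the start of $e$ by the following moves:

- entering a child $f$ of a union or star, by $\mathrm{Test}(\mathrm{First}(f))$;
- stopping a star $f$, by $\mathrm{Test}(\mathrm{Follow}(f))$;
- passing over a whole node $f$, by a Skip with $Z=\mathrm{Follow}(f)$ and a recognizer that is $\ell$-good for $f$ for some $\ell\le t$.

**Lemma 3 (Filter).** *Given a valid route for $e$ with at most $kt$ steps, and a function $\psi$ with values in $[-2,2]$, we can compute a number $\mathrm{Est}(\psi)$ such that, with probability at least $1-\beta$,*
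$$|\mathrm{Est}(\psi)-\mathbb E\psi(z_e)|\le\frac\gamma4\,\mathbb E|\psi(z_e)|+\delta .$$
*The numbers of examples and evaluations are polynomial in $1/\alpha$, $J+N$, $\log(1/\beta)$ and the number of traps on the route.*

*Proof.* First let $0\le\psi\le1$, and write $\bar\psi=\mathbb E\psi(z_e)$. Regard each trap as attached to its Skip step. For a set $X$ of traps, let $E_X$ be the event that the route succeeds and that no skipped word lies in a trap of $X$ attached to its step. Put
$$\mu(X)=\mathbb E[\psi(\text{output})\,\mathbf 1_{E_X}].$$
Let $X^*$ be the set of essential traps on the route. Then $|X^*|\le N$.

The *ideal route* uses $L(f)$ in place of the learned language in each Skip. It succeeds exactly when the execution makes the prescribed choices, which has probability $p\ge\rho^{kt}$. Given success, its skipped words and its output are independent, with laws $P_f$ and the law of $z_e$.

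Suppose $X\supseteq X^*$. Applying Lemma 2 step by step shows that $E_X$ is the same event for the real and ideal routes, and that their outputs agree on it. Independence and condition 1 then give
$$(1-10\delta_t|X|)\,p\bar\psi\le\mu(X)\le p\bar\psi. \tag{2}$$

Draw enough fresh examples that the empirical means satisfy $|\hat\mu(X)-\mu(X)|\le\alpha$ for all $X$ with $|X|\le J+N$. Hoeffding's inequality and a union bound give the stated sample size.

Start with $X=\emptyset$. While $\hat\mu(X)>\alpha$ and some trap $F$ satisfies
$$\hat\mu(X\cup\{F\})\le(1-\xi/N)\,\hat\mu(X),$$
add $F$ to $X$. This stops after at most $J$ additions. For the final $X$, (1) and (2) give
$$\hat\mu(X)\ge\hat\mu(X\cup X^*)\ge(1-\xi)p\bar\psi-\alpha .$$

For the upper bound, there is nothing to prove if $\hat\mu(X)\le\alpha$. Otherwise each essential trap removes less than a $\xi/N$ fraction of $\hat\mu(X)$, so
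$$(1-\xi)\hat\mu(X)\le\hat\mu(X\cup X^*)\le p\bar\psi+\alpha .$$
Since $2\alpha/p\le\delta/8$, in both cases
$$|\hat\mu(X)/p-\bar\psi|\le2\xi\bar\psi+\delta/8 .$$

Run the same procedure for the constant function 1. It returns $p(1\pm3\xi)$, because $\delta\le\xi$. The quotient of the two results differs from $\bar\psi$ by at most
$$\frac{5\xi\bar\psi+\delta/8}{1-3\xi}\le10\xi\bar\psi+\frac\delta4 .$$

For a general $\psi$, apply this to the positive and negative parts of $\psi/2$, subtract, and double. ∎

## C The Recursive Recognizer

### C.1 Skeletons

We first rebracket the target for the purposes of the analysis. Consider a maximal product $e_1\cdots e_n$ of nodes that are not concatenations. Choose $j$ so that $A=e_1\cdots e_{j-1}$ and $B=e_{j+1}\cdots e_n$ each have at most half its size. Bracket it as $A(e_jB)$, omitting empty factors, and bracket $A$ and $B$ recursively. This preserves $P_R$ and all hypotheses of Theorem 1.

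A *skeleton* is a tree of concatenations, unions and stars with at most $k$ nodes and no probabilities. Every node is labeled with claimed First and Follow sets. Each leaf is one of the following:

- a *hole*, labeled with a claimed pair $(a,\theta)$;
- a *constant*, with language $\emptyset$, $\{\lambda\}$ or $\{b\}$ for a letter $b$, and trap family $\{\Sigma^+\}$.

For a node $e$ with $|e|\le2^\ell$, we define its *correct skeleton* at level $\ell$. At level 0 it is the constant $L(e)$.

At level $\ell\ge1$, call a node of $e$ *big* if its size exceeds $2^{\ell-1}$. The big nodes form a path starting at $e$. If the path is empty, $e$ becomes a single hole. Otherwise keep the path through its $D$-th union or star, or keep all of it if there are fewer. Children of kept nodes that are not big become holes. If the last kept node has a big child $f$, replace $f$ by the constant $L(f)\cap\{\lambda\}$. We call this the *pruned leaf* and declare its trap $\Sigma^+$ essential. All labels are the true ones, with pairs taken from Lemma 1.

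The factors $A$ and $B$ of a big product $A(e_jB)$ are not big. So the path has at most three consecutive concatenations, where three can occur only if $e$ itself is an inner node $e_jB$. At most $4D$ nodes are kept, and the correct skeleton has at most $k$ nodes.

Suppose every leaf $f$ of a skeleton $S$ has a recognizer $(H_f,\mathcal F_f)$. The *reader* of $S$ parses a string by recursive descent, using the claimed sets.

- At a concatenation, it reads both children.
- At a union, it goes left exactly when the next letter is in the First set of the left child.
- At a star, it repeats the body while the next letter is in the First set of the body.
- At a leaf $f$, it queries $H_f$ on successive proper prefixes of the unread input. It consumes the first accepted prefix that is followed by a letter of $\mathrm{Follow}(f)$.

The reader fails if a leaf finds no such prefix, or if a node is entered twice at one position.

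Given a letter $a$, define
$$H_S=\{x:\text{on input }xa,\text{ the reader finishes having consumed exactly }x\}.$$
The *lift* of a trap $F\in\mathcal F_f$ is the set of words that have a prefix $x$ for which the reader, on input $xa$, queries $H_f$ on a word of $F$. A lift is again a trap.

**Lemma 4 (Composition).** *Let $S$ be the correct skeleton of $e$ at level $\ell$, with $(\ell-1)$-good recognizers in its holes, and let $a\in\mathrm{Follow}(e)$. The union of the lifted essential traps contains $\mathrm{Pref}(e)\cap(H_S\triangle L(e))$. Its $P_e$-probability is at most $\eta_\ell:=kM\delta_{\ell-1}$.*

*Proof.* At level 0 we have $H_S=L(e)$ and there are no essential traps. Let $\ell\ge1$. The *exact reader* uses the true language $L(f)$ at every leaf. Take $w\in L(e)$ and a prefix $x$ of $w$. On input $xa$, the exact reader has two properties.

(i) It finishes having consumed $x$ if and only if $x\in L(e)$. If $x\in L(e)$, it follows the derivation of $x$, by (F1)–(F3). Conversely, any word it finishes on belongs to $L(e)$.

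(ii) Each query at a leaf $f$ is $\lambda$ or a prefix of a word output by $f$ in the derivation of $w$. Until it inspects the final letter $a$, it behaves as it does on $wa$. Every later query is $\lambda$.

The real reader agrees with the exact reader until it receives a wrong answer. By (ii), that answer concerns a word of $\mathrm{Pref}(f)$, which therefore lies in an essential trap. With (i), this proves the containment.

Now suppose $w$ lies in a lifted essential trap because of its prefix $x$. Consider the first query on input $xa$ that lies in an essential trap of its leaf $f$. The two readers agree up to this query, and the query is not $\lambda$. By (ii), some execution of $f$ in the derivation of $w$ outputs a word in that trap.

The output of each execution is independent of what precedes it. By (F4), this event has probability at most $M\delta_{\ell-1}$ for a hole, and at most $M\delta$ for the pruned leaf. Summing over at most $k$ leaves proves the bound. ∎

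### C.2 Algorithm

We define two routes for each node of a skeleton.

The route $\mathrm{Pass}(f)$ crosses $f$. For a leaf, it is the leaf's Skip. For a concatenation, it passes both children. For a star, it is the Test that stops the star. For a union, it enters and passes one child, choosing a non-constant child if possible.

The route $\mathrm{Reach}(f)$ leads to the start of $f$. It is empty at the root. Otherwise it extends the route of the parent as follows:

- by nothing, if $f$ is the left child of a concatenation;
- by passing the left sibling, if $f$ is the right child of a concatenation;
- by the Test that enters $f$, if the parent is a union or star.

Thus $\mathrm{Reach}(f)$ has at most $k$ steps and uses only leaves to the left of $f$. In a correct skeleton it never skips the pruned leaf. That leaf is the only constant, and its parent is a union or star.

Given $Z,a,\theta$ and languages $H,H'$, define the *comparison* $W_{H,H'}(z)$ as follows. Scan the proper prefixes $x$ of $z$ in increasing length, writing $z=xu$.

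- If $H$ and $H'$ disagree on $x$, return $(\mathbf 1_H(x)-\mathbf 1_{H'}(x))\,\varphi_{a,\theta}(u)$.
- If both contain $x$ and $u_1\in Z$, return 0.

Return 0 if the scan runs out. Note that $W_{H',H}=-W_{H,H'}$.

**Algorithm 1: $\mathrm{Recognize}(\ell,\pi,Z,a,\theta)$.** All estimates use Lemma 3 with the route $\pi$.

1. Enumerate all skeletons $S$, allowing holes only if $\ell\ge1$. Fill the holes $f$ of each skeleton from left to right by calling
$$\mathrm{Recognize}(\ell-1,\ \pi\cdot\mathrm{Reach}(f),\ \mathrm{Follow}(f),\ a_f,\ \theta_f)$$
with the claimed labels of $f$. Form the candidate $H_S$ and all lifts.
2. Estimate $W_{H,H'}$ for each pair of candidates, keeping the estimates antisymmetric. Select $H$ with $\mathrm{Est}(W_{H,H'})\ge-4\eta_\ell$ for all $H'$. If none exists, select any candidate.
3. For each candidate $H'$, form the *conflict trap* consisting of the words with a prefix in $H\triangle H'$.
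4. Return $H$ together with every lift and conflict trap $F$ that satisfies
$$\mathrm{Est}\big(\mathbf 1[\mathrm{Seg}(H,Z,\cdot)\in F]\big)\le4\delta_\ell .$$

**Lemma 5.** *Assume that all estimates on valid routes are accurate as in Lemma 3. Let $|e|\le2^\ell$, and let $\pi$ be valid for $e$ with at most $k(t-\ell)$ steps. Let $Z=\mathrm{Follow}(e)$, and let $(a,\theta)$ satisfy Lemma 1 for $e$. Then Algorithm 1 returns an $\ell$-good recognizer for $e$.*

*Proof.* We use induction on $\ell$. Take the holes of the correct skeleton from left to right. Each receives a valid route, because the earlier holes have good recognizers. Each therefore returns an $(\ell-1)$-good recognizer. So Lemma 4 applies to the resulting candidate $H^*$. Write $\eta=\eta_\ell$.

*Selection.* Fix a candidate $H'$. Let $q$ be the probability that the scan for $W_{H^*,H'}(z_e)$ ends in a disagreement. Whether it ends in a disagreement at a prefix $x$ depends only on $x$.

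If $x\in\mathrm{Pref}(e)$ and $H^*$ is right on $x$, Lemma 1 shows that the conditional mean of the comparison is at least $\gamma$. If $H^*$ is right on all prefixes of $w_e$, the scan ends no later than $w_e$, so any disagreement is of this kind. All other disagreements thus have total probability at most $\eta$. Hence
$$\mathbb EW_{H^*,H'}\ge\gamma(q-\eta)-2\eta\ge\gamma q-3\eta,\qquad \mathbb E|W_{H^*,H'}|\le2q .$$
Since $\delta\le\eta$, Lemma 3 gives
$$\mathrm{Est}(W_{H^*,H'})\ge\gamma q/2-4\eta. \tag{3}$$

So $H^*$ qualifies in step 2. For the selected $H$, antisymmetry gives $\mathrm{Est}(W_{H^*,H})\le4\eta$. Taking $H'=H$ in (3) yields $q\le16\eta/\gamma$.

*Essential traps.* Declare essential the lifts from Lemma 4 and the conflict trap of $H^*$. There is one such trap at level 0. At higher levels there are at most $k(2k)^{\ell-1}+1\le(2k)^\ell$. They cover every error of $H$ on $\mathrm{Pref}(e)$.

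Suppose $w_e$ lies in the conflict trap but in none of these lifts. Then $H^*$ is right on all prefixes of $w_e$, and by (F2) the scan ends in a disagreement. The union of the essential traps therefore has probability at most
$$q+\eta\le17\eta/\gamma=\delta_\ell .$$

*Step 4.* By Lemma 2, $\mathrm{Seg}(H,Z,z_e)=w_e$ except with probability $\delta_\ell$. An essential trap thus has estimate at most $2\delta_\ell(1+\gamma/4)+\delta\le4\delta_\ell$, and is kept. Conversely, every kept trap satisfies
$$P_e(F)\le\frac{4\delta_\ell+\delta}{1-\gamma/4}+\delta_\ell\le10\delta_\ell .\qquad∎$$

## D Assembly and Proof of Theorem 1

ReCut first calls Algorithm 1 at level $t$, with the empty route, $Z=\{\dashv\}$ and $a={\dashv}$. A suitable $\theta$ is known, because $y_R={\dashv}$. We call this call *correct*. The calls for holes in the correct skeleton of a correct call are also *correct*. Lemma 5 applies to all of them.

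Next, draw $m$ fresh examples. The *bag* of a node $e$ is the multiset of words output by its executions in these examples.

**Lemma 6.** *Assume that the estimates are accurate. We can compute $2^{O(kt^2)}$ multisets that, with probability at least $0.99$, include the bag of every node of $R$.*

*Proof.* Give the top call the starting position of each example. In each call, run the reader of every skeleton from every position given to that call. For each skeleton node, record the multiset of words it consumes. Give the set of starting positions of each hole to that hole's call. Also include the empty multiset and the sample itself.

There are $M^{O(k)}$ skeletons per call and $t+1$ levels. This gives the stated number of multisets.

Call the sample *clean* if no pruned leaf of a correct call is executed, and no execution of the node of a correct call outputs a word in that call's essential traps. There are at most $s(t+1)$ correct calls. By (F4) and (1), the sample fails to be clean with probability at most $2ms(t+1)M\delta_t\le0.01$.

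On a clean sample, Lemma 2 shows that the reader of a correct skeleton follows the true derivations whenever it is given the true starting positions. By induction from the top call, it is given those positions and records the true bags. Every node of $R$ either occurs in a correct skeleton or lies below a pruned leaf. In the latter case its bag is empty. ∎

**Dynamic Program.** Put $G=200mM^4$, and allow only probabilities in $(0,1)$ that are multiples of $1/G$. We assign *types* $(I,Z)$, which are pairs of nonempty subsets of $\Sigma\cup\{\dashv\}$, by these rules:

- The empty word has type $(Z,Z)$, and a letter $b$ has type $(\{b\},Z)$.
- The concatenation of types $(I,Y)$ and $(Y,Z)$ has type $(I,Z)$.
- The union of types $(I_1,Z)$ and $(I_2,Z)$, with $I_1\cap I_2=\emptyset$, has type $(I_1\cup I_2,Z)$.
- The star of type $(I,I\cup Z)$, with $I\cap Z=\emptyset$, has type $(I\cup Z,Z)$.

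By induction, the first component consists of the first letters of the expression's nonempty words, together with $Z$ if it generates $\lambda$. In the star rule, disjointness prevents the body from generating $\lambda$. It follows that an expression of type $(I,\{\dashv\})$ is deterministic. Each node $e$ of $R$ has type $(\mathrm{First}(e),\mathrm{Follow}(e))$.

Keep one table entry for each multiset from Lemma 6, each type, and each size up to $s$. Fill the entries in increasing size. For each entry, try all leaves and all combinations of earlier entries that have the required size and type. Keep one that maximizes the likelihood of the entry's multiset. Finally, output the most likely entry $\hat R$ whose multiset is the sample and whose type has $Z=\{\dashv\}$.

*Proof of Theorem 1.* We bound the likelihood, the distance and the running time in turn.

*Likelihood.* Let $e^\circ$ be $e$ with its probabilities rounded to the grid. We claim that the entry for the bag, type and size of $e$ has likelihood at least that of $e^\circ$.

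This is clear for leaves. For an internal node, unique derivation factors the likelihood of $e^\circ$ into the likelihoods of its children on their bags and the probabilities of its own choices. Substitute the children's entries. The same splits and choices remain available, so the likelihood does not decrease. This proves the claim.

By (F3), (F4) and Markov's inequality, with probability at least $0.99$ the sample involves at most $100mM^3$ choices. Rounding multiplies the probability of each choice by at least $1-M/G$. So the likelihood of $\hat R$ is at least half that of $R$.

*Distance.* Fix a distribution $Q$ with $d_{\mathrm{TV}}(Q,P_R)>\varepsilon$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $Q$ has at least half the likelihood of $R$ is at most
$$\sqrt2\,\Big(\sum_w\sqrt{P_R(w)Q(w)}\Big)^m\le\sqrt2\,(1-\varepsilon^2)^{m/2}.$$
There are at most $(|\Sigma|+2G+3)^s$ expressions of size at most $s$ on the grid. Also $s/\varepsilon^2\le M^2$ and $\log G=O(t+\log c')$. For a large enough $c'$, a union bound makes the total probability at most $0.01$.

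*Running time.* The numbers of calls, traps and estimates are $2^{O(kt^2)}$, as is $1/\alpha$. Choose $\beta$ in Lemma 3 so that the total failure probability of the estimates is at most $0.01$.

By (F4), with probability at least $0.99$ the total length of all examples is $2^{O(kt^2)}$. The algorithm aborts otherwise. By storing answers for all substrings, we can evaluate a recognizer or trap on a word of length $n$ in time $k^{O(t)}\mathrm{poly}(n)$. The dynamic program takes polynomial time in its table size, in $G$ and in the total sample length.

The total time is $2^{O(kt^2)}=2^{O(t^4/\rho)}$. The five failure events have total probability at most $0.05$. ∎

## E Proofs of the Hardness Results

We recall the standard SQ argument for parities [Kearns, 1998]. Let $U$ be uniform on pairs $(b,y)\in\{0,1\}^n\times\{0,1\}$. Let $Q_\sigma$ have density $1+\kappa(-1)^{\langle\sigma,b\rangle+y}$ with respect to $U$. Noiseless parity has $\kappa=1$, and noise rate $1/4$ gives $\kappa=1/2$. Each $Q_\sigma$ is at distance $\kappa/2$ from $U$ and from every other $Q_{\sigma'}$.

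By Parseval's identity, the mean of a query under $Q_\sigma$ differs from its mean under $U$ by more than $\tau$ for at most $\tau^{-2}$ secrets. Answering according to $U$ is therefore legal for all but $q\tau^{-2}$ secrets. A hypothesis is at distance less than $1/8$ from at most one $Q_\sigma$. So learning a family of $K$ secrets with probability $2/3$ requires
$$q\tau^{-2}+1\ge 2K/3. \tag{4}$$

*Proof of Proposition 2.* Let $f$ depend on $j=\lfloor\log_2n\rfloor$ of $n$ bits. Build a regex from left to right. At an irrelevant coordinate, write $(0|1)$ and continue. At a relevant coordinate, branch as $(0R_0\,|\,1R_1)$ and continue in each branch. End each branch with its value of $f$.

This regex is deterministic, has size $O(n^2)$, and outputs $b\,f(b)$ for uniform $b$. Given a hypothesis within distance $\varepsilon$, predicting the more likely last letter errs on at most a $2\varepsilon$ fraction of inputs. For the SQ bound, apply (4) to the $\binom nj=n^{\Omega(\log n)}$ parities of $j$ bits. ∎

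*Proof of Theorem 3.* We build a flat regex whose examples can be simulated from noisy parity samples.

*Construction.* For $u\in\{0,1\}$, let $B_u$ be the law of $\mathrm{Binomial}(n,1/2)$ conditioned on having parity $u$. Its generating function is
$$B_u(x)=2^{-n}\big((1+x)^n+(-1)^u(1-x)^n\big).$$
Therefore
$$B_0(x)^2-B_1(x)^2=4^{1-n}(1-x^2)^n. \tag{5}$$
The absolute values of the coefficients sum to $2^{2-n}$. So the sum of two even draws and the sum of two odd draws are at distance $2^{1-n}$.

For a secret $\sigma$, let $R_\sigma=X_0X_1\cdots X_n$ have the following independent factors. All arithmetic on bits is modulo 2.

- $X_0$ draws a bit $v_0$, equal to 1 with probability $1/4$. It outputs $0^{r_0}$ with $r_0\sim B_{v_0}$.
- For $i\ge1$, $X_i$ draws uniform bits $b_i,u_i$ and sets $v_i=u_i+\sigma_ib_i$. It draws $l_i\sim B_{u_i}$ and $r_i\sim B_{v_i}$, and outputs $0^{l_i}\,01^{1+b_i}\,0^{r_i}$.

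Each factor has $O(n^2)$ outputs of length $O(n)$, with probabilities that are multiples of $2^{-2n}$. We realize it as a tree of fair unions [Knuth and Yao, 1976]. An output gets one leaf at depth $j$ for each term $2^{-j}$ in the binary expansion of its probability. Thus $R_\sigma$ is flat and has size $s=O(n^5)$.

*Simulation.* An example determines, and is determined by, the vector $b$ and the gap lengths
$$g_i=r_i+l_{i+1}\quad(0\le i<n),\qquad g_n=r_n .$$
Given $b$ and $v_0$, the parities of $g_0,\dots,g_{n-1}$ are a bijective image of $u_1,\dots,u_n$, so they are uniform. The parities of all the gaps sum to
$$y=v_0+\langle\sigma,b\rangle .$$

Define a randomized encoding of a pair $(b,y)$ that does not use $\sigma$. Choose uniform bits $\pi_0,\dots,\pi_n$ subject to having sum $y$. For $i<n$, let $g_i$ be the sum of independent draws from $B_0$ and $B_{\pi_i}$. Draw $g_n$ from $B_{\pi_n}$, and output the corresponding string.

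Given all the bits drawn by $R_\sigma$, its gaps are independent. Each has the law used by the encoding, except when $v_i=u_{i+1}=1$. By (5), the encoding of a noisy parity sample is within distance $n2^{1-n}$ of $P_{R_\sigma}$.

The pair $(b,y)$ can be read back from its encoding. Hence the encoding preserves total variation distances.

*Part 1.* We may assume $\tau\ge n2^{2-n}$, since otherwise $\tau^{-2}$ is already exponential. A query to $P_{R_\sigma}$ can then be answered by a query of tolerance $\tau/2$ to $Q_\sigma$. For large $n$, a hypothesis within $1/10$ of $P_{R_\sigma}$ is at distance less than $1/8$ from the encoded $Q_\sigma$. Inequality (4), with $K=2^n$, gives $q/\tau^2\ge2^{\Omega(n)}=2^{\Omega(s^{1/5})}$.

*Part 2.* Suppose a learner runs in time $T\le2^{n/2}$ on these targets. Run it for $T$ steps on encoded challenge samples, and let $Q$ be its hypothesis. Let $U'$ be the encoded uniform distribution, whose probabilities are computable in polynomial time. Put
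$$A=\{w:Q(w)>U'(w)\}.$$

If the challenge samples are uniform, a fresh encoded sample lies in $A$ with probability exactly $U'(A)$.

If they are noisy parity samples, let $P'$ be their encoded law. The learner's whole input is within distance $Tn2^{1-n}=o(1)$ of a sample from $P_{R_\sigma}$. So with probability at least $2/3-o(1)$, we have $d_{\mathrm{TV}}(Q,P')\le1/10+o(1)$. In that case
$$P'(A)-U'(A)\ge d_{\mathrm{TV}}(P',U')-2\,d_{\mathrm{TV}}(Q,P')\ge\tfrac1{20}-o(1).$$

Estimating both probabilities with fresh samples distinguishes the two cases with constant advantage, in time $\mathrm{poly}(T,n)$. The hardness assumption gives $T\ge2^{n^{\Omega(1)}}=2^{s^{\Omega(1)}}$. ∎
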